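# A Short Proof of the Convergence Rates of k-NN Regression with Incomplete Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reddi and Póczos bounded the error of k-NN regression when the covariates lie in a metric space and are observed only approximately. Their guarantee has three forms: a risk bound, a uniform bound in terms of the local intrinsic dimension, and a bound for a data-driven choice of $k$. We derive all three from one counting argument, which bounds the moments of the largest mass of a ball holding fewer than $k$ sample points. It replaces the relative Vapnik–Chervonenkis inequality on which the earlier uniform proofs rest. We quote only Sauer's lemma and Hoeffding's inequality, and the risk bound needs neither. The risk bound is proved in a slightly stronger form. The two uniform bounds are false as printed, so we prove corrected statements and give counterexamples to the printed ones.

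## 1 INTRODUCTION

When the covariates of a regression problem are distributions or functions, the learner sees only estimates of them. Reddi and Póczos [12] showed that k-NN regression keeps its dimension-adaptive rates in this situation, provided the estimates are accurate enough.

The measurement error is handled by the triangle inequality. The substantial step is to show that the $k$-th nearest neighbor is close to the query, that is, that a ball holding fewer than $k$ sample points has small mass. Let $M$ be the largest such mass. Then $M^j$ is at most the chance that $j$ fresh points all fall in one such ball, and by symmetry this chance can be bounded by counting subsets. Taking $j=1$ gives the risk bound, and taking $j=k$ gives the uniform bounds.

**Main Contributions:** (i) We prove the risk bound [12, Theorem 2] under weaker hypotheses and with an explicit constant. (ii) We prove the local intrinsic bound [12, Theorem 3], in corrected form, without any relative deviation inequality. (iii) We prove the adaptive bound [12, Theorem 4] with its printed conclusion, under the hypotheses its original proof uses, and without a case analysis. (iv) We show by examples why the printed statements need correction.

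## 2 RELATED WORK

The uniform bounds of [12] follow Kpotufe [8], who treats exact covariates. Both papers control the neighbor distances through the relative VC inequality. Its classical proof [1] combines a lower bound on a binomial tail, symmetrization, random signs and a sub-Gaussian estimate. The simplest proof we know is due to Portier [11]. It trades the binomial bound for a convexity lemma, proved by calculus, and a separate argument for sets containing no sample point.

Lemmas 1 and 2 below use none of these ingredients. They prove only the consequence that k-NN needs, with failure probability of order $2^{-k}$ where the relative inequality gives $e^{-k/3}$. For the noise, [8, 12] apply McDiarmid's inequality under a conditioned law and then compare expectations under the two laws. We keep their cutoff but apply Hoeffding's inequality directly. Inequality (2) below is taken from [12], and the comparison value $\tau$ in Section 4.4 is from [8].

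Risk bounds are usually obtained by sample splitting and covering [5, Chapter 6], or from moment formulas for neighbor distances as in [2] and [10, Lemma 3]. Our case $j=1$ is a calculation-free version of the second route, so the gain there is smaller. The proof of the risk bound in [12] is in a supplement that we have not seen.

The ingredients of Lemma 1 have a long history. Auxiliary samples go back to Vapnik and Chervonenkis [13], and auxiliary samples of a different size appear in [7, 9]. Computing a $j$-th moment by adding $j$ points is familiar from scenario optimization [3], and is used by Hanneke and Kontorovich [6, Lemma 4.3] for support vector machines. Our contribution is to apply this device to the sparsely occupied balls, where it does all the work on the bias.

**Notation:** We write $[n]=\{1,\dots,n\}$, $\log$ for the natural logarithm, $\|Z\|_d=(\mathbb E|Z|^d)^{1/d}$, and $B(P,r)$ for the closed ball of radius $r\ge0$. The *trace* of a ball $B$ on points $x_1,\dots,x_n$ is $\{i:x_i\in B\}$. As in [8, 12], events quantified over all balls are taken to be measurable.

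## 3 PRELIMINARIES

Let $(\mathcal P,\rho)$ be a metric space of diameter at most $\nu$, and let $f:\mathcal P\to\mathbb R$ be $L$-Lipschitz. The covariates $P_1,\dots,P_m$ are i.i.d. with law $\mu$. We observe estimates $\hat P_i\in\mathcal P$ and responses $Y_i=f(P_i)+\gamma_i$.

Given all the $P_i$ and $\hat P_i$, the $\gamma_i$ are independent, with mean zero and variance at most $\sigma^2$, and satisfy $\mathbb P(|\gamma_i|>T(\delta))\le\delta$ for $\delta\in(0,1)$. The conditioning on the $\hat P_i$ is implicit in the variance computation of [12].

The measurement errors satisfy $\mathbb E\rho(P_i,\hat P_i)\le\Delta$, and $\rho(P_i,\hat P_i)$ exceeds its mean by more than $\epsilon_0$ with probability at most $\psi_i(\epsilon_0)$. Put
$$D=\max_i\rho(P_i,\hat P_i),\qquad \eta=\Delta+\epsilon_0,\qquad \Psi=\sum_i\psi_i(\epsilon_0).$$
A union bound gives $\mathbb P(D>\eta)\le\Psi$.

**Definition 1.** *(Doubling Dimension) The measure $\mu$ has local doubling dimension $d$ on $B(P,r)$, with constant $C\ge1$, if $\mu(B(P,\epsilon r'))\ge\epsilon^d\mu(B(P,r'))/C$ for all $r'\le r$ and $0<\epsilon\le1$. It has doubling dimension $d$ if this holds for all $P$ and $r$ with one constant $C$.*

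For a query $P$ and $k\in[m]$, let $r_k$ and $\hat r_k$ be the $k$-th smallest of the distances $\rho(P,P_i)$ and $\rho(P,\hat P_i)$, respectively. The estimator is $\hat f_k(P)=\sum_iW_iY_i$, where the $k$ observations $\hat P_i$ nearest to $P$ get weight $1/k$.

No rule for ties is given in [12]. We let the observations at distance exactly $\hat r_k$ share the remaining weight equally (breaking ties by index is discussed after Lemma 3). Thus, with $A=\{i:\rho(P,\hat P_i)<\hat r_k\}$ and $A'=\{i:\rho(P,\hat P_i)\le\hat r_k\}$, there is $\lambda\in[0,1]$ such that
$$kW=\lambda\mathbf 1_A+(1-\lambda)\mathbf 1_{A'},\qquad k=\lambda|A|+(1-\lambda)|A'|.\tag{1}$$

Write $\xi_k=\sum_iW_i\gamma_i$. If $W_i>0$, then $\rho(P,P_i)\le\hat r_k+D$. Also, the $k$ covariates nearest to $P$ are observed within distance $r_k+D$ of $P$. Hence
$$|\hat f_k(P)-f(P)-\xi_k|\le L(\hat r_k+D),\qquad \hat r_k\le r_k+D.\tag{2}$$

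In Sections 4.3 and 4.4, the class of balls has VC dimension at most $V\ge1$ (called $\nu_{\mathcal B}$ in [12]). There we use two textbook facts [4, Chapters 8 and 13].

* *Sauer's lemma.* The balls have at most $(n+1)^V$ traces on any $n$ points.
* *Hoeffding's inequality.* A sum of $n$ independent variables with values in $[-T,T]$ differs from its mean by more than $T\sqrt{2n\ell}$ with probability at most $2e^{-\ell}$.

## 4 ANALYSIS OF THE k-NN ESTIMATOR

### 4.1 MASS OF SPARSELY OCCUPIED BALLS

Fix $k\in[m]$ and a class $\mathcal C$ of balls. With $\sup\emptyset=0$, let
$$M=\sup\{\mu(B):\ B\in\mathcal C\text{ contains fewer than }k\text{ of }P_1,\dots,P_m\}.$$

**Lemma 1.** *Let $j\ge1$. Suppose that on any $m+j$ points, the family of traces of $\mathcal C$ of size less than $k+j$ has at most $S$ maximal members under inclusion. Then*
$$\mathbb E M^j\le S\,\frac{\binom{k+j-1}{j}}{\binom{m+j}{j}}=S\,\frac{k(k+1)\cdots(k+j-1)}{(m+1)(m+2)\cdots(m+j)}.$$

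*Proof.* Draw $j$ further independent points from $\mu$. Let $G$ be the event that some ball of $\mathcal C$ contains all the new points and fewer than $k$ old ones. Given the old points, $G$ has probability at least $\mu(B)^j$ for every $B$ in the definition of $M$. So $\mathbb EM^j\le\mathbb P(G)$.

The event $G$ says that $\{m+1,\dots,m+j\}$ lies in a trace of size less than $k+j$. The $m+j$ points are i.i.d., so its probability is unchanged if we replace this index set by an independent, uniformly random $j$-subset of $[m+j]$. At most $S\binom{k+j-1}{j}$ of the $\binom{m+j}{j}$ subsets lie in such a trace. □

### 4.2 CONVERGENCE RATES

Balls with a common center $P$ have nested traces. For this class, Lemma 1 applies with $j=S=1$ and gives
$$\mathbb EM\le k/m,\qquad\text{while}\qquad \mu(B(P,s))\le M\ \text{ for all }s<r_k.\tag{3}$$

**Theorem 1.** *(Convergence Rate) Let $\mu$ have doubling dimension $d\ge2$, and let $m'=\lfloor m/k\rfloor$. Suppose $m'\le(4\eta)^{-d}$ and $\Psi\le\nu^{-d}/m$. Then for every $P\in\mathcal P$,*
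$$\mathbb E|\hat f_k(P)-f(P)|^2\le\frac{\sigma^2}{k}+(\nu C^{1/d}+3)^2L^2\,m'^{-2/d}.$$

*Proof.* Given the covariates and their estimates, $\hat f_k(P)-\xi_k$ is fixed, and $\xi_k$ has mean zero and variance at most $\sigma^2\sum_iW_i^2\le\sigma^2/k$. By (2),
$$\mathbb E|\hat f_k(P)-f(P)|^2\le\sigma^2/k+L^2\|r_k+2D\|_2^2.\tag{4}$$
Since $B(P,\nu)=\mathcal P$, doubling gives $\mu(B(P,s))\ge(s/\nu)^d/C$ for $s\le\nu$. Letting $s\uparrow r_k$ in (3) yields $r_k^d\le C\nu^dM$, so $\mathbb Er_k^d\le C\nu^d/m'$. The hypotheses give $\mathbb ED^d\le\eta^d+\nu^d\Psi\le2/m'$. As $d\ge2$,
$$\|r_k+2D\|_2\le\|r_k\|_d+2\|D\|_d\le(\nu C^{1/d}+3)\,m'^{-1/d}.\qquad□$$

This contains [12, Theorem 2], for a fixed or an independent random query, with $2C'=(\nu C^{1/d}+3)^2$. The extra term $2L^2\Delta^2$ and the conditions $d\ge3$ and $m'\ge\nu^{-d}$ of that theorem are not needed.

Consistency on a separable space follows in the same way when $k\to\infty$, $k/m\to0$ and $D\to0$ in probability. For $P$ in the support of $\mu$ and $s>0$, (3) gives $\mathbb P(r_k>s)\le k/(m\mu(B(P,s)))\to0$. So (4) and its $\mu$-average tend to zero by bounded convergence. The weaker assumption $\Delta\to0$ of [12, Theorem 1] does not suffice (Example 5).

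### 4.3 LOCAL INTRINSIC BOUNDS

Let $m\ge2$ and $\delta\in(0,1)$. Put
$$m\alpha_m=V\log(2m)+\log(16/\delta),\qquad k_0=m\alpha_m/\log2,$$
$$T=T(\delta/4m),\qquad\Lambda=V\log(4m/\delta),\qquad K=3T^2\Lambda+8\sigma^2.$$

**Lemma 2.** *With probability at least $1-\delta/8$, for all integers $k\ge k_0$, every ball of mass at least $3k/m$ contains at least $k$ of the $P_i$.*

*Proof.* Only $k\le m/3$ matters. Apply Lemma 1 to all balls, with $j=k$ and, by Sauer's lemma, $S=(2m)^V$. The AM–GM inequality gives $k(k+1)\cdots(2k-1)\le(3k/2)^k$. By Markov's inequality,
$$\mathbb P(M\ge3k/m)\le(m/3k)^k\,\mathbb EM^k\le(2m)^V2^{-k}.$$
The sum over $k\ge k_0$ is at most $\delta/8$. □

**Lemma 3.** *With probability at least $1-3\delta/4$, we have $|\xi_k|\le\sqrt{K/k}$ for all $P$ and all $k\in[m]$.*

*Proof.* Condition on the covariates and their estimates. Let $\gamma_i'=\gamma_i\mathbf 1\{|\gamma_i|\le T\}$. Except with probability $\delta/4$, $\gamma_i'=\gamma_i$ for all $i$. By Cauchy–Schwarz, $|\mathbb E\gamma_i'|=|\mathbb E\gamma_i\mathbf 1\{|\gamma_i|>T\}|\le\sigma/(2\sqrt m)$.

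Apply Hoeffding's inequality, with $\ell=V\log(8m/\delta)\le4\Lambda/3$, to each of the at most $(2m)^V$ traces $I$ of balls on $\hat P_1,\dots,\hat P_m$. Except with probability $2(2m)^Ve^{-\ell}\le\delta/2$, they all satisfy
$$\Big|\sum_{i\in I}\gamma_i'\Big|\le\Big(T\sqrt{8\Lambda/3}+\frac\sigma2\Big)\sqrt{|I|}\le\sqrt{K|I|}.$$
The last step is Cauchy–Schwarz with $\frac89+\frac1{32}\le1$. Each of the sets $A,A'$ in (1) is a trace or is empty. Concavity of the square root then gives $k|\xi_k|\le\sqrt{Kk}$. □

If ties are broken by index, a neighbor set is determined by $A$, $A'$ and $k$. There are at most $(2m)^{3V}$ such sets, so the same proof works with $3V$ in place of $V$ in $\Lambda$. Nothing else depends on the tie rule.

Let $\mathcal E$ be the event that $D\le\eta$ and the conclusions of Lemmas 2 and 3 hold. Then $\mathbb P(\mathcal E)\ge1-\delta-\Psi$.

**Theorem 2.** *(Local Intrinsic Bound) On $\mathcal E$, for all $P$, all $k\ge k_0$ and all $s$ with $\mu(B(P,s))\ge3k/m$,*
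$$|\hat f_k(P)-f(P)|^2\le\frac{6VT^2(\delta/4m)\log(4m/\delta)+16\sigma^2}{k}+2L^2\big(s+2(\Delta+\epsilon_0)\big)^2.$$
*In particular, if $\mu$ has local doubling dimension $d_l$ on $B(P,r)$ and*
$$\epsilon=\Big(\frac{3Ck}{m\mu(B(P,r))}\Big)^{1/d_l}\le1,$$
*then the bound holds with $s=\epsilon r$.*

*Proof.* Lemma 2 gives $r_k\le s$. By (2) and Lemma 3, $|\hat f_k(P)-f(P)|\le\sqrt{K/k}+L(s+2\eta)$. Now use $(a+b)^2\le2a^2+2b^2$. For the last claim, $\mu(B(P,\epsilon r))\ge\epsilon^{d_l}\mu(B(P,r))/C=3k/m$. □

This is [12, Theorem 3], simultaneously in $k$, with three corrections. The statement becomes false if any one of them is undone (Examples 1–3).

1. The printed bias term is $2L^2(\epsilon r+2\epsilon\eta)^2$. The proof in [12] derives $2L^2(\epsilon r+2\eta)^2$, as we do.
2. The printed noise coefficient is $2$ where we have $6$. It comes from taking $T/k$ as the bounded difference, whereas the correct value is $2T/k$. With that value, the argument of [12] gives $8$.
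3. The printed statement defines $\alpha_m$ but omits the lower bound on $k$.

### 4.4 ADAPTIVE SELECTION OF k

Fix $\theta>0$ and $c\in[0,8\eta]$. At each query, choose
$$\hat k\in\arg\min_{k\in[m]}\big(\theta/k+\hat r_k^2+c\,\hat r_k\big).$$
The rule analyzed in [12] minimizes $\theta/k+(\hat r_k+4\eta)^2$, which is the case $c=8\eta$. Algorithm 1 there is printed with $c=16\eta^2$, which we cover when $\eta\le1/2$. The choice $c=0$ requires no knowledge of the measurement error.

**Theorem 3.** *(Adaptive Rate) Let $C_0=T^2\Lambda+8\sigma^2$. On $\mathcal E$ the following holds for all $P$. Suppose $\mu$ has local doubling dimension $d_l\ge1$ on $B(P,r)$, where $r<R$, and*
$$m\alpha_m<\theta m^{4/(6+3d_l)},\qquad\mu(B(P,r))>6C\theta m^{-1/3}.$$
*Then*
$$|\hat f_{\hat k}(P)-f(P)|^2\le2\Big(\frac{C_0}{\theta}+L^2\Big)\left((1+16R^2)\Big(\frac{3C\theta}{m\mu(B(P,r))}\Big)^{\frac2{2+d_l}}+48(\Delta+\epsilon_0)^2\right).$$

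*Proof.* Write $d=d_l$, $p=\mu(B(P,r))$, $u=(3C\theta/(mp))^{1/(2+d)}$ and $\tau=\theta/u^2$. We compare $\hat k$ with $k=\lfloor2\tau\rfloor$.

The hypotheses give $u^{2+d}<m^{-2/3}/2$, and hence $\tau>m\alpha_m>2$. So $k\ge3\tau/2\ge k_0$. They also give $2m^{-4/9}<\theta<m^{1/3}/6$, which forces $m>8$. Thus $u^{2+d}<1/8$, and $2u^d<1$ because $d\ge1$. By doubling,
$$\mu(B(P,2^{1/d}ur))\ge2u^dp/C=6\tau/m\ge3k/m.$$
In particular $k\le m$. With $x=uR$, Lemma 2 and (2) give $\hat r_k\le2x+\eta$. By the choice of $\hat k$,
$$\theta/\hat k+\hat r_{\hat k}^2\le\tfrac23u^2+(2x+\eta)^2+8\eta(2x+\eta).$$
By (2) and Lemma 3, the error is at most $(K/\hat k)^{1/2}+L\hat r_{\hat k}+L\eta$. Cauchy–Schwarz and $K\le3C_0$ bound its square by
$$\Big(\frac K\theta+2L^2\Big)\Big(\frac\theta{\hat k}+\hat r_{\hat k}^2+\eta^2\Big)\le2\Big(\frac{C_0}\theta+L^2\Big)\big(u^2+6x^2+30x\eta+15\eta^2\big).$$
Finally, $30x\eta\le9x^2+25\eta^2$. □

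The conclusion is that of [12, Theorem 4], where $C_0$ is also denoted $C$. Two hypotheses are absent from the printed statement but used in its proof. One is the convention $d_l\ge1$ of [8]. The other is the factor $\theta$ in the mass condition, which appears in the proofs of both [8] and [12] and cannot be dropped (Example 4).

## 5 COUNTEREXAMPLES TO THE PRINTED STATEMENTS

The proofs above do not depend on this section. In Examples 1–4, take $\mathcal P=\{0,10\}\subset\mathbb R$, $f(x)=Lx$ with $L>0$, the query $P=0$, and $p=\mu(\{0\})$. No ball is empty, so $V=1$. For $r<R=1$ we may take $C=d_l=1$. We set $\epsilon_0=\Psi=0$. Unless stated otherwise, $r=1/2$ and there is no response noise.

**Example 1 (bias term).** Let $m=k^2\to\infty$, $p=1-k/m$ and $\hat P_i=10-P_i$, so that $\eta=10$. With probability tending to $1/2$, at least $k$ covariates equal $10$, and then the squared error is $100L^2$. The printed bound tends to zero because $\epsilon\to0$. It therefore fails for $\delta=1/4$.

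**Example 2 (noise coefficient).** In Example 1, add independent uniform signs as noise, so that $T=\sigma=1$. Take $\delta=e^{-\sqrt k}$, $a=\sqrt2\,k^{-1/4}$ and $L=a/70$. With coefficient $2$, the bound of Theorem 2 at $s=\epsilon r$ would be $(57/49+o(1))a^2<1.17a^2$.

Exactly $k$ covariates equal $10$ with probability at least $1/(m+1)$, since $k$ is the mode. By Stirling's formula, their signs average at least $0.99a$ with probability $\delta^{0.9801+o(1)}$. So for large $k$, with probability greater than $\delta$, the squared error is at least $(0.99+1/7)^2a^2>1.28a^2$.

**Example 3 (lower bound on $k$).** Even $k\ge m\alpha_m$ is not enough. Let $\hat P_i=P_i$, $m=k^2\to\infty$, $p=3k/m$, $r=1/k$ and $\delta=32me^{-k}$. Then $k=m\alpha_m$ and $\epsilon=1$. Exactly $k-1$ covariates equal $0$ with probability $e^{-(2-\log3+o(1))k}>\delta$. The squared error is then $100L^2/k^2$, while the bound is $2L^2/k^2$.

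**Example 4 (mass condition).** Let $\hat P_i=P_i$, $p=7m^{-1/3}$, $\theta=8m^{2/3}$ and $\delta=4me^{-\theta}$. For large $m$, the printed hypotheses of [12, Theorem 4] hold. With probability $e^{-(7+o(1))m^{2/3}}>\delta$, no covariate equals $0$. The squared error is then $100L^2$, while the bound is $34(24/7)^{2/3}L^2<78L^2$.

**Example 5 (consistency).** Let $\mathcal P=[0,1]$, $f(x)=x$ and $\mu$ be uniform on $\{0,1\}$, with no response noise. Take $k=\lfloor\sqrt m\rfloor$ and $\Delta=m^{-1/4}$. A covariate $0$ is observed as $\Delta$. A covariate $1$ is observed as $0$ with probability $\Delta$, and as $1$ otherwise. The mean measurement error is $\Delta\to0$. Yet about $m^{3/4}/2$ observations lie at $0$, all with response $1$. So $\hat f_k(0)=1$ with probability tending to one, although $f(0)=0$.

## 6 CONCLUSION

One moment inequality, proved by counting subsets, controls the neighbor distances in all three forms of the Reddi–Póczos guarantee. Its first moment gives the risk bound, and its $k$-th moment replaces the relative VC inequality. The measurement model enters only through $\mathbb P(D>\eta)\le\Psi$. Rates for distribution and function regression therefore follow by substituting bounds for $\Delta$ and $\psi_i$, as in [12, Section 5], subject to the same corrections.

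## References

[1] M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 47:207–217, 1993.

[2] G. Biau and L. Devroye. *Lectures on the Nearest Neighbor Method*. Springer, 2015.

[3] M. C. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19:1211–1230, 2008.

[4] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[5] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[6] S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

[7] J. Komlós, J. Pach, and G. Woeginger. Almost tight bounds for ε-nets. *Discrete & Computational Geometry*, 7:163–173, 1992.

[8] S. Kpotufe. k-NN regression adapts to local intrinsic dimension. In *NIPS*, 2011. arXiv:1110.4300.

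[9] J.-S. Leboeuf, F. LeBlanc, and M. Marchand. Improving generalization bounds for VC classes using the hypergeometric tail inversion. arXiv:2111.00062, 2021.

[10] R. Leluc, F. Portier, J. Segers, and A. Zhuman. Speeding up Monte Carlo integration: control neighbors for optimal convergence. arXiv:2305.06151, 2023.

[11] F. Portier. A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719, 2026.

[12] S. J. Reddi and B. Póczos. k-NN regression on functional data with incomplete observations. In *UAI*, 2014.

[13] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16:264–280, 1971.
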